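# Exact Sampling in Linear Time for Deterministic Sum Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference with deterministic evidence often requires samples of $k$ independent continuous variables conditioned on their sum $s$. For i.i.d. variables, the DYSC algorithm of Li, Ramsundar and Russell returns a weighted sample in $O(k)$ expected time, with finite variance. We show that its relative variance can be exponential in $k$, and we give an algorithm, ROSH, that returns *exact* posterior samples. It handles all bounded unimodal priors, and more generally $\alpha$-unimodal priors, with no log-concavity, smoothness or tail conditions. Including set-up, its expected time is $O(k)+\mathrm{poly}(\alpha,B)$ for i.i.d. priors and $k\cdot\mathrm{poly}(\alpha,B)$ for non-identical ones. Here $B$ is logarithmic in $k$, in the peak prior density and in the reciprocal of the evidence. For i.i.d. LogNormal or Pareto priors, the time is the optimal $O(k)$ whenever $|\log s|$ is at most a fixed small power of $k$.

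## 1 Introduction

An observed total confines the summands to a set of prior probability zero, and the posterior on that set can look very different from the prior. A small total shrinks every summand. With heavy-tailed priors, a large total may instead be carried by a single summand. A general sampler has to cope with both behaviors and with the transition between them.

**Problem 1** (Conditioning on a sum)**.** *Independent variables $X_1,\dots,X_k$, $k\ge2$, have densities $p_1,\dots,p_k$. Draw $(X_1,\dots,X_k)$ conditionally on $S=\sum_iX_i$ being equal to $s$.*

The variables are either nonnegative, as in [14], or bounded. Let $\Delta_s$ be the hyperplane $\sum_ix_i=s$, with measure $dx_1\cdots dx_{k-1}$. Let $\mu_s$ be the measure on $\Delta_s$ with density $p(x)=\prod_ip_i(x_i)$. Its mass is the *evidence* $f(s)$, the density of $S$ at $s$, which we assume positive. The posterior is $\mu_s/f(s)$.

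Li, Ramsundar and Russell [14] prove that DYSC estimates $\mu_s$ without bias and with finite variance, at $O(k)$ expected cost per draw. They do not control the growth of the variance with $k$. We improve their result in three ways.

- Finite variance is replaced by weights of at most $6000f(s)$, so the relative variance is bounded by an absolute constant (Theorem 2).
- Weighted samples are replaced by exact ones. For i.i.d. priors the total expected time is $O(k)+\mathrm{poly}(\alpha,B)$ (Theorem 3, the main result).
- The priors may all be different, in which case the time is $k\cdot\mathrm{poly}(\alpha,B)$.

Sec. 2 reviews earlier work, and Sec. 3 proves the exponential lower bound for DYSC. Sec. 4 defines $\alpha$ and $B$, and presents and analyzes ROSH. Sec. 5 bounds $B$ in concrete cases. Sec. 6 discusses the scope of the result.

## 2 Background and Previous Approaches

The closest general exact method is DeSalvo's divide-and-conquer with a deterministic second half [6]. It draws $k-1$ variables from their priors, solves for the last, and accepts in proportion to its density. It needs $\sup p_k/f(s)$ rounds on average. This gives time of order $k^{3/2}$ at the center of the Gaussian regime, and time exponential in $\log(1/f(s))$ in general. Recursive divide-and-conquer [1] and exact bridge samplers [5] require the distributions of partial sums, which are seldom available. Broniatowski and Caron [2] approximate the posterior asymptotically under light tails.

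Linear expected time is known for several discrete models. Devroye [8] achieves it for size-conditioned Galton–Watson trees with finite offspring variance. Sportiello [17] and Stufler [18] treat further combinatorial classes.

Inequality constraints are studied in approximate counting. Dyer [9] combines rounding with dynamic programming for knapsack solutions, and Li and Shi [13] approximate $P(S\le s)$ for general independent summands. Feng and Jin [10] count knapsack solutions in subquadratic time, and recent work reaches almost linear time [3, 20]. These results do not give exact samples under an equality constraint. We know of no earlier solution of Problem 1 in time $\mathrm{poly}(k,B)$ for all bounded unimodal priors, nor of a linear-time exact sampler for LogNormal priors.

Several of our tools are borrowed.

- The notion of $\alpha$-unimodality and its convolution rule are due to Olshen and Savage [16].
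- Compression of monotone functions follows Halman et al. [11].
- Random rounding along an addition tree appears in Lampis [12] and in [10]. The latter also adapts the rounding scale to the instance.
- Extracting a tractable component from a density is the splitting idea of Nummelin [15].
- Shifting a Gaussian vector onto a hyperplane is standard; see [4].
- Mixtures of opposite exponential tilts are used for bridge rejection in [17, 18].

## 3 How Hard is the Problem?

Every sampler needs $\Omega(k)$ time to write its output. With two narrow modes per prior, even finding a feasible point of high density is NP-hard [14, Theorem 2]. Some restriction on the shape of the priors is therefore natural. DYSC, however, can fail even on a decreasing prior.

For $i<k$, DYSC draws $X_i$ from a positive proposal density $\tilde q(\cdot\mid\eta_i)$ on $[0,\infty)$, truncated to the remaining total. The mean $\eta_i$ is the remaining total divided by $k-i+1$. The resulting weight $W$ satisfies $\mathbb E[W1_A]=\mu_s(A)$.

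**Theorem 1.** *Let every prior be $p_0(x)=2(1+x)^{-3}$ on $[0,\infty)$, and let $s=100k$. Suppose that $\tilde q([0,8]\mid\eta)\le1/6$ for $\eta\ge98$, as holds for the rescaled prior $p_0(x/\eta)/\eta$ suggested in [14]. Then DYSC has $\mathbb E[W^2]/f(s)^2\ge e^{\Omega(k)}$.*

*Proof.* Let $A=\{x_1+\dots+x_{k-1}\le2k\}$. The prior is decreasing and has mean 1, so Markov's inequality gives $\mu_s(A)\ge p_0(s)/2$. Also $f(s)\le2$.

By Markov's inequality again, truncation keeps at least half of each proposal. While the partial sum is at most $2k$ we have $\eta_i\ge98$, so $X_i>8$ with conditional probability at least $2/3$. On $A$ this happens at most $k/4$ times. Hence DYSC hits $A$ with probability
$$q(A)\le P(\mathrm{Bin}(k-1,2/3)\le k/4)=e^{-\Omega(k)}.$$
Cauchy–Schwarz gives $\mathbb E[W^2]\ge\mu_s(A)^2/q(A)$. □

ROSH samples this posterior exactly in $O(k)$ expected time (Corollary 2).

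## 4 ROSH: Proposed Method for Continuous Variables

ROSH (ROund and SHift) works at a scale $L$ with two properties. First, the sum is smooth enough at scale $L$ that a point of the slab $|\sum_iy_i-s|\le L$ can be shifted onto $\Delta_s$ with a bounded weight. Second, few variables lie farther than $L$ from their modes. The slab can then be sampled from small tables, by rounding the parts below $L$ and bounding the density of the few overshoots.

**Algorithm 1:** ROSH, one weighted draw

1. (Set-up) Choose $L$, and place a Gaussian bump under each prior (Sec. 4.2).
2. (Set-up) Tabulate the rounded partial sums on a binary tree (Sec. 4.3).
3. Descend the tree to obtain a weighted point of the slab (Lemma 9).
4. Flag the coordinates that came from their bumps.
5. Shift the flagged coordinates onto $\Delta_s$ and update the weight (Lemma 5).

Lines 3–5 miss four rare events. Each has a sampler of its own, and mixing these in removes all bias.

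### 4.1 Basic assumptions

**Definition 1** ([16])**.** *A function $g\ge0$ is $a$-unimodal about 0 if $g(\lambda x)\ge\lambda^{a-1}g(x)$ for all $x\ne0$ and $0<\lambda\le1$. Other centers are defined by translation.*

Ordinary unimodality is the case $a=1$. A positive density $g$ on $[0,s]$ with Lipschitz constant $\kappa$ is $a$-unimodal about 0 for $a\ge1+s\kappa/\min g$, however many modes it has.

We assume the following.

1. Each $p_i$ vanishes outside an interval of length 1 and is $\alpha$-unimodal about a known point of that interval. Here $\alpha$ is a known positive integer.
2. A number $H$ with $p_i\le H$ for all $i$ is known. Necessarily $H\ge1$.
3. Real arithmetic, floor, $\exp$, $\log$, the normal cdf and uniform variates have unit cost. So do evaluating $p_i$, computing $\int_Ix^jp_i(x)\,dx$ for an interval $I$ and $j\le2$, and sampling $p_i$ restricted to $I$.

The support condition is a normalization. Nonnegative variables can be conditioned on $[0,s]$ without changing the posterior, and then divided by $s$. Truncation preserves $\alpha$-unimodality. If the center $z$ exceeds $s$, then $s$ serves as center, since $z-s+\lambda(s-x)\ge\lambda(z-x)$.

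Translate the variables and $s$ so that all centers are 0 and $|X_i|\le1$. Define
$$b_0=5+\log(kH),\qquad B=b_0+\max\{0,\log(1/f(s))\}.$$
The construction takes a parameter $b\ge b_0$. If $b\ge B$, then $He^{-b}\le f(s)$. All implied constants and polynomials in Sec. 4 are absolute.

**Definition 2.** *A $C$-sampler for a measure $\mu$ returns a pair $(Z,W)$ with $0\le W\le C$ and $\mathbb E[W1\{Z\in A\}]=\mu(A)$ for all measurable $A$. The number $C$ must be known. A draw ends as soon as its weight is zero.*

We use three rules.

- **(R1)** Multiplying $W$ by a function $\phi(Z)\in[0,c]$ gives a $cC$-sampler for $\phi\,d\mu$.
- **(R2)** Given $C_j$-samplers for measures $\mu_j$, put $C=\sum_jC_j$. Run sampler $j$ with probability $C_j/C$ and multiply its weight by $C/C_j$. This is a $C$-sampler for $\sum_j\mu_j$.
- **(R3)** If $Z$ is accepted with probability $W/C$, an accepted point has exactly the normalized law of $\mu$. The acceptance probability is the mass of $\mu$ divided by $C$.

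The first lemma turns Chernoff bounds into samplers.

**Lemma 1.** *Let $Z_1,\dots,Z_n$ be independent with joint law $P$, each sampled in $O(1)$ expected time. Let $\psi_i=\psi_i(Z_i)\in[-1,1]$ be computable at unit cost, with $\kappa_i=\mathbb E[\psi_i+\psi_i^2]$ known. Then $e^{\sum\psi_i}dP$ has an $e^{\sum\kappa_i}$-sampler with $O(n)$ expected time.*

*Proof.* Draw each $Z_i$ from its law reweighted by $1+\psi_i+\psi_i^2$. This factor lies in $[3/4,3]$, so rejection takes $O(1)$ trials. Return
$$W=\prod_i\frac{(1+\kappa_i)e^{\psi_i}}{1+\psi_i+\psi_i^2}.$$
The bound follows from $e^\psi\le1+\psi+\psi^2$ on $[-1,1]$. □

### 4.2 Geometry of the slab

Set
$$w=\sqrt{2\log k},\quad n_0=\lceil2\alpha b\rceil,\quad\Gamma=2^{12}n_0\alpha^2(w+1)^3,\quad M=8b\Gamma+2.$$
All four are bounded by $\mathrm{poly}(\alpha,b)$. Until Sec. 4.4 we assume $k\ge2M$.

Let $Q_i(L)=\mathbb E\min(1,X_i^2/L^2)$ and $Q=\sum_iQ_i$. Start at $L=\sqrt k$, where $Q\le1$, and halve $L$ until $Q(L)\ge M$. Each halving multiplies $Q$ by at most 4. Moreover $Q\ge k/2\ge M$ once $L\le1/(4H)$. So after $O(b)$ halvings,
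$$M\le Q(L)\le4M,\qquad L\ge\frac1{8H}.\tag{1}$$

**Lemma 2.** *In $O(n_0)$ time one can find $c_i$, $\tau_i>0$ and $d_i\ge0$ such that $p_i(x)\ge2d_i$ for $|x-c_i|\le(w+1)\tau_i$, and*
$$d_i\tau_i\min(1,\tau_i^2/L^2)\ge(Q_i(L)-1/k)/\Gamma.$$

*Proof.* Let $\zeta=1-1/(2\alpha)$, so that $\zeta\ge1/2$ and $\zeta^{\alpha-1}\ge1/2$. For the points $z=\pm\zeta^n$ with $1\le n\le n_0$, put
$$A(z)=\alpha^{-1}|z|\,p_i(z)\min(1,z^2/L^2).$$
The interval between $z$ and $z/\zeta$ has length at most $|z|/\alpha$. On it, $p_i\le2p_i(z)$ and $|x|\le2|z|$. It therefore contributes at most $8A(z)$ to $Q_i(L)$. The region $|x|\le\zeta^{n_0}$ contributes at most $2He^{-b}\le1/k$. A maximizer $z$ of $A$ thus has $A(z)\ge(Q_i(L)-1/k)/(16n_0)$.

Between $\zeta z$ and $z$ we have $p_i\ge p_i(z)/2$. Let $c_i$ be the midpoint of this interval, $\tau_i=|z|/(4\alpha(w+1))$, and $d_i=p_i(z)/4$. Then
$$d_i\tau_i\min(1,\tau_i^2/L^2)\ge\frac{A(z)}{256\alpha^2(w+1)^3}.\qquad\square$$

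Consider the bump $d_i\exp(-(x-c_i)^2/(2\tau_i^2))$. Let $\beta_i^-$ be its restriction to $|x-c_i|\le w\tau_i$, and $\beta_i^+$ its restriction to $|x-c_i|\le(w+1)\tau_i$. For flags $\xi\in\{0,1\}^k$ define
$$p^\pm(x,\xi)=\prod_{i:\xi_i=1}\beta_i^\pm(x_i)\prod_{i:\xi_i=0}\bigl(p_i(x_i)-\beta_i^\pm(x_i)\bigr).$$
Both are probability densities with $x$-marginal $p$. Put
$$V=\sum_i\xi_i\tau_i^2,\qquad V_0=2bL^2,\qquad G(x,\xi)=\sum_i\xi_i(x_i-c_i).$$
When $V>0$, let $\omega_i=\xi_i\tau_i^2/V$, so that $\sum_i\omega_i=1$.

Small values of $V$ are rare under $p^-$. To see this, take $\psi_i=-\frac12\xi_i\min(1,\tau_i^2/L^2)$ for $i<k$. Then $\psi_i+\psi_i^2\le\psi_i/2$, and $P(\xi_i=1)\ge d_i\tau_i$ because $w\ge1$. Lemma 2 and (1) give
$$\sum_{i<k}\kappa_i\le-\frac{M-2}{4\Gamma}=-2b,\qquad 1\{V<V_0\}\,e^{-\sum_{i<k}\psi_i}\le e^b.\tag{2}$$
In particular, $P(V<V_0)\le e^{-b}$.

**Lemma 3.** *If $V>0$ and $t^2\le V$, then*
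$$p^-(x,\xi)\le e^{3/2+tG(x,\xi)/V}\,p^+(x+t\omega,\xi).$$

*Proof.* Assume the left side is positive. A flagged coordinate moves by $|t|\tau_i^2/V\le\tau_i$, so it stays in the support of $\beta_i^+$. The flagged factors of $p^-(x,\xi)$ and $p^+(x+t\omega,\xi)$ then have ratio exactly $\exp(tG/V+t^2/(2V))$.

An unflagged coordinate does not move. Wherever $\beta_i^+$ and $\beta_i^-$ differ, the difference is at most $d_ie^{-w^2/2}=d_i/k$, while $p_i-\beta_i^+\ge d_i$. The unflagged factors therefore have ratio at most $(1+1/k)^k\le e$. □

**Lemma 4.** $P(|S-s|\le3L)\le541Lf(s)+3e^{-b}$.

*Proof.* Work under $p^-$. Given $\xi$, the flagged variables $X_i-c_i$ are independent centered Gaussians conditioned on symmetric intervals. Such conditioning decreases $\mathbb E\cosh(\lambda\,\cdot)$, so $\mathbb E[e^{\lambda G}\mid\xi]\le e^{\lambda^2V/2}$. For $V\ge V_0$ this gives
$$P(|G|>V/L\mid\xi)\le2e^{-V/(2L^2)}\le2e^{-b}.$$
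Hence the event $\{V\ge V_0,\ |G|\le V/L\}$ fails with probability at most $3e^{-b}$.

Fix $|t|\le3L$, and note that $t^2\le V_0$ since $b\ge5$. For each $\xi$, the translation $x\mapsto x+t\omega$ maps $\Delta_{s-t}$ to $\Delta_s$ and preserves measure. By Lemma 3, the $p^-$-mass of the event on $\Delta_{s-t}$ is at most $e^{9/2}f(s)$. Integrate over $t$ and use $6e^{9/2}<541$. □

**Lemma 5.** *A $C$-sampler for $p(y)1\{|\sum_iy_i-s|\le L\}\,dy$ yields a $(5C/L+He^{-b})$-sampler for $\mu_s$, at $O(k)$ extra expected cost.*

*Proof.* We sample $p^-(x,\xi)$ on $\Delta_s$ in two parts, combine them by (R2), and discard $\xi$.

*The part $V\ge V_0$.* Draw $y$ with the given sampler, and then $\xi$ from $p^+(\xi\mid y)$. If $V<V_0$, return weight zero. Otherwise set $t=\sum_iy_i-s$ and $x=y-t\omega$. Let $I=[-L,0]$ if $G(x,\xi)>0$, and $I=[0,L]$ otherwise. Multiply the weight by
$$\frac{1\{t\in I\}}{L}\cdot\frac{p^-(x,\xi)}{p^+(y,\xi)}.$$
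For $t\in I$ we have $tG\le0$. Lemma 3 then shows that this factor is at most $e^{3/2}/L<5/L$, and that $p^+(y,\xi)>0$ whenever $p^-(x,\xi)>0$. For fixed $\xi$, the map $(x,t)\mapsto y$ has Jacobian 1. Integrating out $t$ leaves exactly $p^-(x,\xi)1\{V\ge V_0\}$.

*The part $V<V_0$.* Draw $(x_i,\xi_i)_{i<k}$ by Lemma 1, using the functions $\psi_i$ of (2). Set $x_k=s-\sum_{i<k}x_i$ and draw $\xi_k$ from its conditional law under $p^-$. Multiply the weight by $p_k(x_k)1\{V<V_0\}e^{-\sum_{i<k}\psi_i}$. By (2), the final weight is at most $He^{-b}$. □

### 4.3 Sampling the slab

Let $\bar X_i$ be $X_i$ clipped to $[-L,L]$, and let $\bar x_i$ be its mean. Put $Y_i=\bar X_i-\bar x_i$, and call $U_i=X_i-\bar X_i$ the *overshoot*. By (1),
$$|Y_i|\le2L,\qquad\sum_i\mathbb EY_i^2\le4ML^2,\qquad\sum_iP(U_i\ne0)\le4M.\tag{3}$$

Place the variables at the leaves of a binary tree formed by repeated halving. It has fewer than $2k$ nodes, and at most $D=\lceil\log_2k\rceil+1$ on any path from the root to a leaf. Set
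$$m=\lceil8M+b\rceil,\quad\varepsilon=\frac1{4mD(b+2)},\quad\delta=\frac{L}{4k(b+2)},\quad q=1+\frac\varepsilon3.$$

**Rounding.** A number $y$ with $|y|<\delta$ is rounded to 0. If $\delta q^n\le|y|<\delta q^{n+1}$ with $n\ge0$, then $y$ is rounded at random to $\mathrm{sgn}(y)\delta q^{n-1}$ or $\mathrm{sgn}(y)\delta q^{n+2}$, with mean $y$. In this case the error is at most $(q^2-1)|y|\le\varepsilon|y|$, and each outcome has probability at least $1/(1+q+q^2)\ge1/4$. Write $\rho(y,t)$ for the probability that $y$ is rounded to $t$.

Each node $v$ rounds an input $y_v$ to an output $T_v$, using fresh randomness. The input is $Y_i$ at leaf $i$, and the sum of the children's outputs elsewhere. Since $|T_v|\le(1+\varepsilon)^D2kL\le4kL$, all outputs lie in a known set $F$ of size $O(b/\varepsilon)$.

Let $U_v$ be the sum of the overshoots under $v$, and $J_v$ the number of nonzero ones. Put $J=J_{\rm root}$ and $R=T_{\rm root}-\sum_iY_i$. Then
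$$S+R=\sum_i\bar x_i+T_{\rm root}+U_{\rm root}.\tag{4}$$
From now on, $P$ is the joint law of $X$ and the roundings.

**Lemma 6.** *The restriction of $P$ to each of $\{J>m\}$, $\{R>L\}$ and $\{R<-L\}$ has an $e^{-b}$-sampler with $O(k)$ expected time. In particular, each event has probability at most $e^{-b}$.*

*Proof.* For the first event, use Lemma 1 with $\psi_i=1\{U_i\ne0\}$, for which $\sum_i\kappa_i\le8M$. Multiply by $1\{J>m\}e^{-J}\le e^{-m}$, and draw the roundings from their own law.

For the other two, let $\lambda=\pm(b+2)/L$. By (R1) it suffices to give an $e^2$-sampler for $e^{\lambda R}dP$.

Draw independent uniform signs $r_v$. Put $\theta_{\rm root}=\lambda$ and $\theta_v'=\theta_v(1+\varepsilon r_v)$, and let both children of $v$ have $\theta$ equal to $\theta_v'$. Then
$$|\theta_v|\le2|\lambda|,\qquad|\theta_v'-\lambda|\le2\varepsilon D|\lambda|=\frac1{2mL}.$$
Draw $X$ by Lemma 1 with $\psi_i=(\theta_i'-\lambda)Y_i$. These have mean zero. By (3), $|\psi_i|\le1$ and $\sum_i\kappa_i\le M/m^2\le1$. The weight so far is at most $e$.

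Next draw the roundings from the leaves upward. Use the probabilities $\rho(y_v,t)e^{\theta_vt}/\Phi_v$, where $\Phi_v$ is the normalizer, and multiply the weight at each node by
$$\frac{\Phi_v}{e^{\theta_vy_v}\cosh(\varepsilon\theta_vy_v)}.$$
If $|y_v|\ge\delta$, the original rounding has mean $y_v$ and error at most $\varepsilon|y_v|$, so convexity bounds this factor by 1. Otherwise $\Phi_v=1$ and the factor is at most $e^{|\theta_v|\delta}$. The product over all nodes is at most $e^{4k|\lambda|\delta}=e$.

It remains to identify the sampled measure. Every output other than the root's enters its parent's input, so
$$\sum_v\theta_v'y_v=\sum_i\theta_i'Y_i+\sum_{v\ne\rm root}\theta_vT_v.$$
Consequently
$$\sum_i\psi_i+\sum_v\theta_v(T_v-y_v)=\lambda R+\sum_v\varepsilon r_v\theta_vy_v.$$
Given the signs, the sampled measure therefore has the following density with respect to $P$:
$$e^{\lambda R}\prod_v\frac{e^{\varepsilon r_v\theta_vy_v}}{\cosh(\varepsilon\theta_vy_v)}.$$
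Fix $X$ and the roundings, and average over the signs from the leaves upward. Each $\theta_v$ depends only on signs strictly above $v$, so each factor averages to 1. □

Overshoots can be far larger than $L$, so relative rounding is too coarse for them. We bound their densities instead.

**Lemma 7.** *Let $a,n\ge1$ be integers, $K\ge1$ and $0<\eta<1$. Let $h\le K$ be $a$-unimodal about 0 and vanish outside $[-n,n]$. Put $\Lambda=\log(8Kn/\eta)$. With $\mathrm{poly}(a,\Lambda,1/\varepsilon)$ operations and evaluations of $h$, one can construct an $a$-unimodal $g$, vanishing outside $[-n,n]$, such that*
$$h\le g\le4K,\qquad\int\bigl(g-(1+\varepsilon)h\bigr)_+\le\eta.$$
*The function $g$ has $O(a\Lambda/\varepsilon)$ pieces, each a constant or a multiple of $|x|^{a-1}$.*

*Proof.* We treat $x>0$; the other side is the same. The function $\phi(x)=h(x)/x^{a-1}$ is nonincreasing. Let
$$z_0=\frac{\eta}{8K},\qquad\phi_*=\frac{\eta}{8n^a},\qquad n_1=1+\left\lceil\frac{a\Lambda}{\log(1+\varepsilon)}\right\rceil.$$
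Put $g=K$ on $[0,z_0)$. On $[z_0,n]$, use implicitly the coarsest uniform grid with mesh $\gamma\le\min\{z_0/(2a),\,\eta/(16Kn_1)\}$. Starting at $z=z_0$, repeat the following until $n$ is reached.

- If $\phi(z)\le\phi_*$, put $g(x)=\phi(z)x^{a-1}$ on $[z,n]$ and stop.
- Otherwise, find by bisection the first grid point $z'>z$ with $\phi(z')<\phi(z)/(1+\varepsilon)$, taking $z'=n$ if there is none. Put $g(x)=\phi(z)x^{a-1}$ between $z$ and $z'$, and continue from $z'$.

Since $\phi(z_0)/\phi_*\le e^{a\Lambda}$, the second step occurs at most $n_1$ times. By construction, $g\ge h$ and $g(x)/x^{a-1}$ is nonincreasing.

On a piece made by the second step, $g\le(1+\varepsilon)h$ outside its last grid cell. In that cell,
$$g\le(1+\gamma/z_0)^{a-1}(1+\varepsilon)K\le4K.$$
These cells carry total mass at most $4K\gamma n_1\le\eta/4$. The constant piece and the stopping piece each have height at most $K$ and mass at most $\eta/8$. The excess on this side is thus at most $\eta/2$. □

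**Tables.** A *state* is a pair $\sigma=(t,j)$ with $t\in F$ and $0\le j\le m$. Let $N$ be the number of states, and define
$$\nu_{v,\sigma}(du)=P(T_v=t,\ J_v=j,\ U_v\in du).$$
For $j=0$ this is an atom at 0. For $j\ge1$ we identify it with its density. At leaf $i$ with $j=1$, that density is $p_i(u\pm L)\,\rho(\pm L-\bar x_i,t)$, where $\pm$ is the sign of $u$. It is $\alpha$-unimodal, because $L+\lambda|u|\ge\lambda(L+|u|)$.

We build $h_{v,\sigma}\le g_{v,\sigma}$ from the leaves upward. At a leaf, $h=\nu$. At a node with children $v_1,v_2$,
$$h_{v,(t,j)}=\sum_{t_1,t_2\in F}\ \sum_{j_1+j_2=j}\rho(t_1+t_2,t)\;g_{v_1,(t_1,j_1)}*g_{v_2,(t_2,j_2)}.\tag{5}$$
For $j=0$, put $g=h$. For $j\ge1$, obtain $g$ from $h$ by Lemma 7, with $a=\alpha j$ and $n$ the number of leaves under $v$. If $v$ has height $\ell$, with leaves at height 1, use $K=6NK_{\ell-1}$, where
$$K_\ell=(24N)^\ell H,\qquad\eta_*=\frac{e^{-b}}{3K_D},\qquad\eta=\frac{\eta_*}{12^DN}.$$

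**Lemma 8.** *The hypotheses of Lemma 7 hold at each use. Every density $g_{v,\sigma}$ is at most $K_D$. Moreover $g_{v,\sigma}\le2\nu_{v,\sigma}+\chi_{v,\sigma}$, where the nonnegative errors $\chi_{v,\sigma}$ at any one node have total mass at most $\eta_*$.*

*Proof.* If $g_1$ is $a_1$-unimodal and $g_2$ is $a_2$-unimodal, then
$$(g_1*g_2)(\lambda x)=\lambda\int g_1(\lambda y)\,g_2(\lambda(x-y))\,dy\ge\lambda^{a_1+a_2-1}(g_1*g_2)(x).$$
So (5) is $\alpha j$-unimodal for $j\ge1$. It also has the required support.

We show by induction on the height $\ell$ that the densities $g_{v,\sigma}$ are at most $K_\ell$, and that
$$g_{v,\sigma}\le(1+\varepsilon)^{j\ell}\nu_{v,\sigma}+\chi_{v,\sigma}$$
with total error mass at most $12^\ell N\eta$. This suffices because $(1+\varepsilon)^{mD}\le2$. At leaves, the claim follows from Lemma 7.

For the induction step, let $\eta'=12^{\ell-1}N\eta\le1$. Each child's table has total mass at most 3. For $j\ge1$, every term of (5) has a factor that is a density bounded by $K_{\ell-1}$. Hence $h\le6NK_{\ell-1}$, and Lemma 7 gives $g\le K_\ell$.

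The measures $\nu$ satisfy (5) with $\nu$ on both sides. Since $\sum_t\rho(y,t)\le1$, we obtain $h\le(1+\varepsilon)^{j(\ell-1)}\nu$ plus errors of total mass at most $2\eta'+2\eta'+\eta'^2\le5\eta'$. Entries with $j=0$ are exact. For the others, passing to $g$ costs one factor $1+\varepsilon$ and adds mass at most $\eta$ per state. The total error is at most $10\eta'+N\eta\le12^\ell N\eta$. □

**Descent.** Given $(v,\sigma,u)$, multiply the weight by $h_{v,\sigma}(u)/g_{v,\sigma}(u)\le1$. For atoms this ratio is 1. Then proceed as follows.

- At an internal node, choose a term of (5) in proportion to its value at $u$ (its mass, if $j=0$). Let $g_1,g_2$ be its factors. Draw $u_1$ with density proportional to $g_1(u_1)g_2(u-u_1)$, and put $u_2=u-u_1$. If a factor is an atom, that child receives 0 and the other receives $u$. Descend into both children independently.
- At leaf $i$ with $j=1$, set $X_i=u+L\,\mathrm{sgn}(u)$.
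- At leaf $i$ with $j=0$, draw $X_i$ with density proportional to $p_i(x)\rho(x-\bar x_i,t)$ on $[-L,L]$.

**Lemma 9.** *The descent produces $U_v=u$. When $u$ is integrated against $g_{v,\sigma}$, its weighted output is the law under $P$ of the subtree of $v$, restricted to $(T_v,J_v)=\sigma$.*

*Proof.* The weight factor replaces $g$ by $h$. At a leaf, $h=\nu$ and $X_i$ is drawn from its conditional law. At an internal node, the two random choices turn $h$ into the measure
$$\rho(t_1+t_2,t)\,g_{v_1,\sigma_1}(du_1)\,g_{v_2,\sigma_2}(du_2)$$
on pairs with $j_1+j_2=j$. Apply induction to the two children. □

### 4.4 Correctness Proofs

**Theorem 2.** *For every $b\ge b_0$, ROSH is a $C_b$-sampler for $\mu_s$ with*
$$C_b\le5410f(s)+561He^{-b}.$$
*If $b\ge B$, then $W\le6000f(s)$. The average of $n$ independent draws of $W1_A$ is then an unbiased estimator of $\mu_s(A)$, with variance at most $6000f(s)\mu_s(A)/n$.*

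*Proof.* *Case $k\ge2M$.* Let $C_0$ be the mass of the root table $g$ on the set
$$\Bigl|\sum_i\bar x_i+t+u-s\Bigr|\le2L.$$
Draw $(\sigma,u)$ from this restricted table and descend with initial weight $C_0$. By Lemma 9 and (4), this is a $C_0$-sampler for $P$ restricted to
$$A_0=\{J\le m,\ |S+R-s|\le2L\}.$$
Lemmas 8, 6 and 4 give
$$C_0\le2P(A_0)+e^{-b}\le2P(|S-s|\le3L)+5e^{-b}\le1082Lf(s)+11e^{-b}.$$

The slab $\{|S-s|\le L\}$ is covered by $A_0$ and the three events of Lemma 6. Assign each outcome in the slab to the first of these four events that contains it. Rules (R1) and (R2) then give a sampler for the slab with bound $C_0+3e^{-b}$. Lemma 5 and the inequality $1/L\le8H$ give the stated bound on $C_b$.

*Case $k<2M$.* Build the tables with $L=0$, so that $U_i=X_i$ and nothing is rounded. Each node has a single state, in which $j\le k\le m$ is its number of leaves. Lemmas 8 and 9 hold as before.

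Let $g_1,g_2$ be the tables of the root's children, and $\nu_1,\nu_2\le H$ the corresponding true densities. Start with weight $C_b=(g_1*g_2)(s)$. Draw $u$ in proportion to $g_1(u)g_2(s-u)$, and descend into the children at $u$ and $s-u$.

By Lemma 9, for almost every argument, a child's weighted output times its table value is its prior measure on the hyperplane with that sum. Integrating over $u$ shows that we sample $\mu_s$. By Lemma 8,
$$C_b\le2\bigl(\nu_1*(2\nu_2+\chi_2)\bigr)(s)+(\chi_1*g_2)(s)\le4f(s)+(2H+K_D)\eta_*\le4f(s)+e^{-b}.$$

In both cases, $b\ge B$ implies $He^{-b}\le f(s)$. The variance bound follows from $\mathbb E[W^21_A]\le C_b\,\mu_s(A)$. □

### 4.5 Runtime Bounds

We use two standard generators. After polynomial preprocessing, the alias method [19] samples a finite distribution in constant time. A normalized log-concave density $g$ with known mode $x_0$ satisfies $g(x)\le g(x_0)\min\{1,e^{1-g(x_0)|x-x_0|}\}$, so rejection samples it in four expected trials [7].

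**Lemma 10.** *There is an absolute constant $c\ge1$ such that set-up takes time $O(k(\alpha b)^c)$, or $O((\alpha b)^c)$ for i.i.d. priors. Each weighted draw then takes expected time $O(k+(\alpha b)^c)$.*

*Proof.* The quantities $m$, $D$, $1/\varepsilon$, $N$, $\log K_D$ and $\log(1/\eta)$ are all at most $\mathrm{poly}(\alpha,b)$. Each density $g_{v,\sigma}$ is therefore a piecewise monomial whose degree and number of pieces are polynomial. So (5) can be evaluated exactly in polynomial time. The atoms at leaves come from partial moments of $p_i$, since $\rho(\cdot,t)$ is affine on each rounding cell. Thus one table, with alias tables for its states $(t,0)$, costs $\mathrm{poly}(\alpha,b)$.

For i.i.d. priors, $Q_i$ and the bump are computed for one $i$ only. Subtrees of equal size share a table, and there are at most $2D$ different sizes.

In one descent, at most $mD$ nodes have $j\ge1$. At such an internal node, the density of $u_1$ has polynomially many pieces of the form $\mathrm{const}\cdot|u_1|^{a_1}|u-u_1|^{a_2}$ with $a_1,a_2\ge0$, once 0 and $u$ are made breakpoints. Each piece is log-concave, with explicit mode and integral. These nodes and the initial draw at the root therefore cost $\mathrm{poly}(\alpha,b)$ in total.

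An internal node with $j=0$ needs one alias draw. At a leaf with $j=0$, the factor $\rho(x-\bar x_i,t)$ is supported on at most two intervals and is at least $1/4$ there. Rejection from the restricted prior takes $O(1)$ trials. Finally, Lemmas 5 and 6 add $O(k)$. □

**Theorem 3** (Main result)**.** *Under the assumptions of Sec. 4.1, an exact sample from the posterior of Problem 1 can be generated in expected time*
$$O\bigl(k+(\alpha B)^c\bigr)\ \text{ for i.i.d. priors,}\qquad O\bigl(k(\alpha B)^c\bigr)\ \text{ in general.}$$
*These bounds include all set-up. The exponent $c$ and the implied constants are absolute, and neither $B$ nor $f(s)$ needs to be known.*

*Proof.* Fix an absolute constant $n_2$ with $(1-1/6000)^{n_2}\le2^{-c-1}$. Put $b_1=\max\{b_0,k^{1/c}/\alpha\}$ in the i.i.d. case, and $b_1=b_0$ otherwise.

For $b=b_1,2b_1,4b_1,\dots$, perform the set-up and make up to $n_2$ independent trials of rule (R3). Return the first accepted point. By Theorem 2, an accepted point has exactly the posterior law, whatever the value of $b$.

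By Lemma 10, the stage with parameter $b$ has expected cost $O((\alpha b)^c)$ in the i.i.d. case, since $(\alpha b)^c\ge k$ there. In general it costs $O(k(\alpha b)^c)$. These bounds grow by a factor $2^c$ per stage.

Once $b\ge B$, each trial succeeds with probability at least $1/6000$, so a stage fails with probability at most $2^{-c-1}$. Summing the two geometric series bounds the expected total by a constant times the stage cost at $b=\max\{b_1,B\}$. □

If a bound $b\ge B$ is supplied, one set-up serves for all samples. Each further exact sample then costs $O(k+(\alpha b)^c)$, even for non-identical priors.

## 5 Examples

### 5.1 Non-identical priors

The parameter $B$ can be bounded through tail probabilities alone.

**Lemma 11.** *Let $\pi=P(S\le s)P(S>s)$. Then $f(s)\ge(\pi/(4kH))^\alpha$. If $|\mathbb ES-s|\le1/(8H)$, then $\pi\ge(32kH)^{-2}$.*

*Proof.* Let $X'$ be an independent copy of $X$, and put $r_i=s-\sum_{j<i}X_j-\sum_{j>i}X_j'$. If $\sum_jX_j'\le s<\sum_jX_j$, then $X_i'\le r_i<X_i$ for some $i$. Writing $F_i$ for the cdf of $X_i$, we get
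$$\pi\le\sum_i\mathbb E\bigl[F_i(r_i)(1-F_i(r_i))\bigr].$$
For $|r|\ge\gamma>0$, the mass of $p_i$ beyond $r$, on the side away from 0, is at most $\gamma^{1-\alpha}p_i(r)$ by $\alpha$-unimodality. Also $P(|r_i|<\gamma)\le2H\gamma$ and $\mathbb Ep_i(r_i)=f(s)$. Hence
$$\pi\le k\bigl(2H\gamma+\gamma^{1-\alpha}f(s)\bigr).$$
Taking $\gamma=\pi/(4kH)$ proves the first claim.

Since $f\le H$, we have $\mathbb E|S-s|\ge1/(4H)$. Under the second hypothesis, the positive and negative parts of $S-s$ therefore both have mean at least $1/(16H)$. Both are at most $2k$, so each tail has probability at least $1/(32kH)$. □

Combining this with Theorem 3 gives the following.

**Corollary 1.** *For arbitrary unimodal priors satisfying Sec. 4.1, exact sampling takes expected time $k\cdot\mathrm{polylog}(kH/\pi)$.*

### 5.2 Heavy-tailed priors

Multiplying every prior by $e^{-\vartheta x}$ and renormalizing leaves the posterior unchanged. This standard device handles small targets.

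**Corollary 2.** *Let the $X_i$ be i.i.d. with a fixed bounded density $p_0$ on $(0,\infty)$ such that $p_0(x)\ge\exp(-A(1+|\log x|)^A)$ for some constant $A$. Suppose that the tilts $p_0(x)e^{-\vartheta x}$, $\vartheta\ge0$, are $\alpha$-unimodal about known centers for a fixed $\alpha$, and that Assumption 3 holds for them. Then for every $s>0$, exact sampling takes expected time*
$$O(k)+\mathrm{poly}(\log k+|\log s|),$$
*where the polynomial depends only on $p_0$ and $\alpha$.*

*Proof.* We work in the original units. Condition each variable on $[0,s]$. Let $F_0$ be the cdf of $p_0$, and put
$$\Lambda=\log k+|\log s|,\qquad\vartheta_0=\frac{4k}s\log\frac{2k}{F_0(s/(4k))},\qquad H=\frac{e\,s\sup p_0}{F_0(1/\vartheta_0)}.$$
For $0\le\vartheta\le\vartheta_0$, the tilt has normalizer at least $F_0(1/\vartheta_0)/e$. So $H$ bounds its density after the variable is divided by $s$. The lower bound on $p_0$ gives $\log H\le\mathrm{poly}(\Lambda)$. By Lemma 11 and Theorem 3, it remains to arrange $\log(1/\pi)\le\mathrm{poly}(\Lambda)$.

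If $\mathbb ES\le s$, use no tilt. Then $\mathbb E(s-S)_+\ge\frac12\mathbb E|S-s|\ge s/(8H)$, so $P(S\le s)\ge1/(8H)$. Also
$$P(S>s)\ge\bigl(F_0(s)-F_0(s/2)\bigr)^2\ge e^{-\mathrm{poly}(\Lambda)}.$$

If $\mathbb ES>s$, note that under the tilt $\vartheta_0$ each variable has mean at most
$$\frac s{2k}+\frac{s\,e^{-\vartheta_0s/(4k)}}{F_0(s/(4k))}=\frac sk.$$
The derivative of $\mathbb ES$ in $\vartheta$ lies in $[-ks^2,0]$. So $\mathrm{poly}(\Lambda)$ bisection steps on $[0,\vartheta_0]$ find a tilt with $|\mathbb ES-s|\le s/(8H)$. The second part of Lemma 11 now applies. □

**Case 1.** The Pareto (Lomax) and half-Cauchy densities are decreasing, and so are their tilts. Corollary 2 applies with $\alpha=1$. This includes the instance of Theorem 1.

**Case 2.** The phone-call model of [14] uses $\mathrm{LogNormal}(\mu,\sigma)$ priors. For a tilt of this density, $x$ times the logarithmic derivative is $-1-(\log x-\mu)/\sigma^2-\vartheta x$. This is decreasing, so again $\alpha=1$.

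In both cases there is a constant $\gamma>0$ such that the expected time is $O(k)$, uniformly over $e^{-k^\gamma}\le s\le e^{k^\gamma}$. This range includes targets far below the prior mean, targets carried by one large summand, and the whole transition between them.

## 6 Discussion and Generalization

**Cost model:** The bounds count real arithmetic operations and one-dimensional operations on the priors. DYSC needs densities, cdfs and samples of its proposals. ROSH also needs two partial moments, and Corollary 2 needs these operations for tilted priors when $s$ is below the mean. The exponent $c$ is large and has not been optimized, and we make no claim about speed at practical sizes. For i.i.d. priors, the time is linear when $\alpha B\le k^{1/c}$ and polynomial in $\alpha B$ otherwise.

**Rougher priors:** The analysis in [14] requires only continuity, which does not imply $\alpha$-unimodality. A positive continuous density on $[0,s]$ does have a piecewise linear majorant $\hat p_i$ with $p_i\le\hat p_i\le(1+1/k)p_i$. Given such majorants, run ROSH on their normalizations and accept with probability $\prod_ip_i(x_i)/\hat p_i(x_i)\ge1/e$. The result is still exact. However, $\alpha$ now depends on $k$ and on the modulus of continuity, so linear time is not guaranteed.

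**Generalization:** Weighted sums reduce to Problem 1, because scaling a variable preserves $\alpha$-unimodality. Dependent variables and several simultaneous constraints are not covered.

## 7 Conclusion

Finite variance does not prevent an importance sampler from degrading exponentially with the number of variables. For $\alpha$-unimodal priors, ROSH removes the weights altogether. It samples the posterior exactly, in linear time for i.i.d. priors and nearly linear time for non-identical priors whenever $\alpha$ and $B$ are polylogarithmic in $k$. Beyond that range, its cost grows only polynomially in $\alpha$ and $B$.
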